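\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem*{thm}{Theorem}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A Telescoping Proof of the Error Formula for\\ Differential Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main analytical result on differential description length (DDL), the estimator of generalization error introduced by Abolfazli, H{\o}st-Madsen and Zhang. The result is a formula for the mean square error of DDL in a model with $K$ parameters. It implies that the number of initial samples to leave uncoded, out of $n$, should grow as $K^2\ln n$. The original derivation starts from an asymptotic formula for the universal codelength. We show that this formula is not needed: one Taylor expansion of a single prediction makes the excess codelength telescope. The proof controls every remainder, covers block and sequential coders together, and corrects three coefficients in the original statement.
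\end{abstract}

\section{Introduction}

Description length has been used to choose among models since the work of \citet{Rissanen78,Rissanen86}. In supervised learning, the quantity one would like to know is the generalization error $G$ of the predictor trained on all $n$ samples. \citet{AHZ19} estimate it by the codelength per label of the last $n-m$ samples given the first $m$. They call this estimate, $\hat G$, differential description length (DDL). It belongs to the prequential approach of \citet{Dawid84}, and related quantities appear in, e.g., \citet{BKL99,FongHolmes20,Lotfi22,Donoway26}.

The paper of \citet{AHZ19} has no numbered theorem. Its theory consists of an identity between expected codelength and expected generalization error, followed by the result that we take as its main theorem. For $K$ feature values and binary labels, with codelength in bits, this reads
\begin{equation}
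E[(\hat G-G)^2]=\left(\frac{K}{2(n-m)}\log\frac nm\right)^2+\frac{f(K)}{n-m}
+\frac{K}{2n(n-m)}\log\frac nm+\text{const.},\label{eq:original}
\end{equation}
where $f(K)\le2$, and the best ratio $\alpha=m/n$ is asymptotically proportional to $K^2\ln n/(nf(K))$. The derivation drops remainders without bounding them, and we know of no later proof.

In this paper we prove the formula, the bound on $f(K)$, and the asymptotics of the optimum. Three coefficients in the original are in error, and we prove the statement with the right ones; Section \ref{sec:comparison} lists the changes. The simplification is that we never calculate a codelength asymptotically. DDL is a sum of one-step losses, and up to small errors the excess loss at each step is the increment of a known quantity.

The ingredients have a history. The term $\frac K2\ln n$ and the chi-square fluctuation that appear in (\ref{eq:telescope}) below are classical for Bayes codes \citep{ClarkeBarron90}, and \citet{Watanabe22} uses the same quadratic statistic to find variances of cross-validation. Expected redundancy is obtained by summing one-step divergences in, e.g., \citet{GrunwaldRooij05}. The idea of following accumulated prediction error through the recursion for a quadratic form comes from least squares \citep{LaiWei82,Wei92}. We assume none of these results.

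\section{Theory}

The samples $z_i=(x_i,y_i)$ are iid with law $P(z)=P(x)P(y|x)$ on a finite alphabet, and $z^n=(z_1,\ldots,z_n)$. A learning rule maps $z^n$ to a strictly positive conditional distribution $\hat P_n(y|x)$. Codelengths are in nats and are not rounded.

\subsection{Codelength and Generalization Error}

A learning rule is also a sequential coder for the labels. Its codelength and its generalization error are
\[
C_n=-\sum_{i=0}^{n-1}\ln\hat P_i(y_{i+1}|x_{i+1}),\qquad
G=-\sum_zP(z)\ln\hat P_n(y|x).
\]
Since $z_{n+1}$ is independent of $z^n$, it serves as a test sample, and $E[C_{n+1}-C_n|z^n]=G$. Taking expectations gives $E[G]=E[C_{n+1}]-E[C_n]$, the identity mentioned in the introduction. DDL replaces this expectation by an average over the last $n-m$ steps,
\begin{equation}
\boxed{\hat G=\frac{C_n-C_m}{n-m}}\label{eq:DDL}
\end{equation}

\subsection{Analysis}

As in \citet{AHZ19}, let $x\in\{1,\ldots,K\}$ and $y\in\{0,1\}$. We assume $P(z)>0$ for all $z$, which their expansions also require, and write $p_x=P(1|x)$. Suppose that $x$ occurs $n_x$ times in $z^n$, and $k_x$ times with label one. For a fixed $\gamma>0$ we use
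\[
\hat P_n(1|x)=\frac{k_x+\gamma}{n_x+2\gamma}.
\]
Some smoothing is necessary, as $\gamma=0$ makes $G$ infinite with positive probability. Multiplying the successive predictions gives
\begin{equation}
e^{-C_n}=\prod_{x=1}^K\frac{(\gamma)_{k_x}(\gamma)_{n_x-k_x}}{(2\gamma)_{n_x}},
\qquad (a)_k=a(a+1)\cdots(a+k-1),\label{eq:product}
\end{equation}
so $C_n$ \emph{does not depend on the order of the samples}.

This family contains both coders of the original analysis. For $\gamma=\frac12$ it is the sequential coder of \citet{KT81}. For $\gamma=1$ we get $C_n=\sum_x[\ln(n_x+1)+\ln\binom{n_x}{k_x}]$, the block coder that sends each count and then the positions of the ones.

Throughout, $\alpha=m/n$, and the constants in $O(\cdot)$ depend only on $P$ and $\gamma$.

\begin{thm}
Let $V=\var[\ln P(y|x)]$. Then $V/\ln^22<2$. There are numbers $f_n=V+O(n^{-1})$ and $c_n=O(n^{-2})$, independent of $m$, such that for all $1\le m<n$,
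\begin{align}
E[(\hat G-G)^2]&=\left(\frac{K}{2(n-m)}\ln\frac nm\right)^2+\frac{f_n}{n-m}
-\frac{K^2}{2n(n-m)}\ln\frac nm+c_n\nonumber\\
&\quad+O\left(\frac{1+\ln(n/m)}{\sqrt m\,(n-m)^2}\right).\label{eq:MSE}
\end{align}
If $V>0$ and $m$ minimizes the exact mean square error, then
\begin{equation}
\alpha\sim\frac{K^2}{2V}\,\frac{\ln n}{n}\qquad\text{as }n\to\infty.\label{eq:optimum}
\end{equation}
\end{thm}

The rest of this subsection is the proof. The bound on $V$ is immediate. The function $p\ln^2p$ is at most $4e^{-2}$ on $(0,1]$ and at most $\frac12\ln^22$ on $[\frac12,1]$. Therefore $V\le E[\ln^2P(y|x)]\le4e^{-2}+\frac12\ln^22<2\ln^22$.

For the main claims we separate the loss of the true law from the cost of learning it. Put
\[
s_i=-\ln P(y_i|x_i)-H(Y|X),\qquad r_n(z)=\ln\frac{P(y|x)}{\hat P_n(y|x)},
\]
\[
R_n=\sum_{i=0}^{n-1}r_i(z_{i+1}),\qquad D_n=\sum_zP(z)r_n(z)=G-H(Y|X).
\]
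The $s_i$ are iid with mean zero and variance $V$, and (\ref{eq:DDL}) gives exactly
\begin{equation}
(n-m)(\hat G-G)=S+B,\qquad S=\sum_{i=m+1}^ns_i,\quad B=R_n-R_m-(n-m)D_n.\label{eq:split}
\end{equation}

We will express $B$ through one statistic. With $e_x$ the $x$th unit vector of $\mathbb R^K$, define
\[
u(z)=\frac{(y-p_x)\,e_x}{\sqrt{P(x)p_x(1-p_x)}},\qquad u_i=u(z_i),\qquad
\bar u_n=\frac1n\sum_{i=1}^nu_i,\qquad Q_n=\frac n2|\bar u_n|^2.
\]
The $u_i$ are bounded, with mean zero and identity covariance. In the sum
\[
n\left(Q_n-\frac K2\right)=\sum_{i<j\le n}u_i\cdot u_j+\frac12\sum_{i\le n}(|u_i|^2-K)
\]
the terms have mean zero and are pairwise uncorrelated, and $\var[u_i\cdot u_j]=K$ for $i<j$. Hence
\begin{equation}
E[Q_n]=\frac K2,\qquad
\cov(Q_m,Q_n)=\frac{K\binom m2+O(m)}{mn}=\frac{Km}{2n}+O(n^{-1})\quad(m\le n).\label{eq:Q}
\end{equation}

\paragraph{One prediction.}
Write $O_2(\rho)$ for a random variable whose root mean square is $O(\rho)$. We claim that, for $n\ge1$ and every $z$,
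\begin{equation}
r_n(z)=-u(z)\cdot\bar u_n+O_2(n^{-1}),\qquad D_n=\frac{Q_n}{n}+O_2(n^{-3/2}).\label{eq:onestep}
\end{equation}
Let $\pi_n(z)$ be the relative frequency of $z$ in $z^n$, and let $\Delta=n^{-1/2}+\max_z|\pi_n(z)-P(z)|$. The inequality $\Pr(|\pi_n(z)-P(z)|\ge t)\le2e^{-2nt^2}$ of \citet{Hoeffding63} gives $E[\Delta^k]=O(n^{-k/2})$ for $1\le k\le8$.

Suppose first that $\Delta\le\delta$, a sufficiently small constant. Then $n_x+2\gamma=nP(x)(1+O(\Delta))$ and $k_x-n_xp_x=O(n\Delta)$, while $1/n\le\Delta^2$. The relative error of the prediction is therefore
\[
\varepsilon(z)=\frac{\hat P_n(y|x)}{P(y|x)}-1
=\frac{y-p_x}{p_x(1-p_x)}\cdot\frac{k_x-n_xp_x+\gamma(1-2p_x)}{n_x+2\gamma}
=u(z)\cdot\bar u_n+O(\Delta^2),
\]
and it is $O(\Delta)$. Now expand $r_n=-\ln(1+\varepsilon)=-\varepsilon+\frac12\varepsilon^2+O(\Delta^3)$. This gives the first formula in (\ref{eq:onestep}) with error $O(\Delta^2)$. Averaging over $z$ gives the second with error $O(\Delta^3)$, because $\sum_zP(z)\varepsilon(z)=0$ and $\sum_zP(z)(u(z)\cdot\bar u_n)^2=|\bar u_n|^2$.

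The event $\Delta>\delta$ has probability at most $E[\Delta^8]/\delta^8=O(n^{-4})$. On it both errors are $O(\ln(n+1))$, since $\hat P_n\ge\gamma/(n+2\gamma)$. It contributes $O_2(n^{-2}\ln(n+1))$, and (\ref{eq:onestep}) follows.

\paragraph{Telescoping.}
Expanding the square in the definition of $Q_{i+1}$ gives
\[
Q_{i+1}-Q_i=u_{i+1}\cdot\bar u_i+\frac{\frac12|u_{i+1}|^2-Q_i-u_{i+1}\cdot\bar u_i}{i+1}.
\]
The leading term cancels that of $r_i(z_{i+1})$. So by (\ref{eq:Q}) and (\ref{eq:onestep}),
\begin{align*}
\eta_i&:=r_i(z_{i+1})+Q_{i+1}-Q_i-\frac K2\ln\frac{i+1}{i}=O_2(i^{-1}),\\
E[\eta_i|z^i]&=D_i+\frac{K/2-Q_i}{i+1}-\frac K2\ln\frac{i+1}{i}=O_2(i^{-3/2}).
\end{align*}
Sum over $m\le i<n$. The conditional means add up to $O_2(m^{-1/2})$ by the triangle inequality. The differences $\eta_i-E[\eta_i|z^i]$ are orthogonal with mean square $O(i^{-2})$, so they also add up to $O_2(m^{-1/2})$. Thus
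\begin{equation}
R_n-R_m=\frac K2\ln\frac nm+Q_m-Q_n+O_2(m^{-1/2}).\label{eq:telescope}
\end{equation}

\paragraph{Bias and variance.}
By (\ref{eq:onestep}) and (\ref{eq:telescope}),
\begin{equation}
B=\frac K2\ln\frac nm+Q_m-(2-\alpha)Q_n+O_2(m^{-1/2}).\label{eq:B}
\end{equation}
Its mean and variance can be read off from (\ref{eq:Q}):
\begin{align}
E[B]&=\frac K2\left(\ln\frac nm-1+\alpha\right)+O(m^{-1/2}),\label{eq:bias}\\
\var[B]&=\frac K2\left(1-2\alpha(2-\alpha)+(2-\alpha)^2\right)+O(m^{-1/2})\nonumber\\
&=K(1-\alpha)+\frac{3K}{2}(1-\alpha)^2+O(m^{-1/2}).\nonumber
\end{align}
The covariance with $S$ follows from symmetry. The sum $S$ is independent of $R_m$, and neither $R_n$ nor $D_n$ depends on the order of the samples; for $R_n$ this is (\ref{eq:product}). Therefore
\[
\cov(S,B)=(n-m)a_n-(n-m)^2b_n,\qquad a_n=E[s_nR_n],\quad b_n=E[s_nD_n].
\]
Both coefficients are small. Since $s_n$ is independent of $R_{n-1}$ and $E[\bar u_{n-1}]=0$, (\ref{eq:onestep}) gives $a_n=E[s_nr_{n-1}(z_n)]=O(n^{-1})$. By symmetry, (\ref{eq:onestep}) and the Cauchy--Schwarz inequality,
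\[
nb_n=\frac1nE[(s_1+\cdots+s_n)Q_n]+O(n^{-1})=\frac{E[s_1|u_1|^2]}{2n}+O(n^{-1})=O(n^{-1}).
\]
With $f_n=V+2a_n+K/n$, we now get from (\ref{eq:split})
\begin{equation}
\var[\hat G-G]=\frac{f_n}{n-m}+\frac{3K}{2n^2}-2b_n+O\left(\frac{1}{\sqrt m\,(n-m)^2}\right).\label{eq:var}
\end{equation}
Adding the squared bias $(E[B])^2/(n-m)^2$ proves (\ref{eq:MSE}), with $c_n=(K^2+6K)/(4n^2)-2b_n$.

\paragraph{The best split.}
Let $V>0$ and $\lambda=\ln n$. We minimize $F(m)=n^2E[(\hat G-G)^2]-nV$. Since $(1-\alpha)^{-1}=1+m/(n-m)\le2m$, (\ref{eq:var}) gives
\[
F(m)=\frac{Vm+O(\sqrt m)}{1-\alpha}+\frac{(E[B])^2}{(1-\alpha)^2}.
\]
Thus $F(1)=O(\lambda^2)$, while $F(m)\ge Vm/2$ once $m$ exceeds a constant. Every minimizer therefore has $m=O(\lambda^2)$. In that range $\alpha=O(\lambda^2/n)$, and (\ref{eq:bias}) together with $\ln^2m=O(\sqrt m)$ yields
\begin{equation}
F(m)=\frac{K^2}{4}(\lambda-1)^2+Vm-\frac{K^2}{2}\lambda\ln m+O\left(\frac{m+\lambda}{\sqrt m}\right).\label{eq:F}
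\end{equation}
Put $\mu=K^2\lambda/(2V)$ and write a minimizer as $m=t\mu$. The inequality $F(m)\le F(\lceil\mu\rceil)$, divided by $V\mu$, becomes
\[
t-\ln t\le1+O\left(\frac{1+t}{\sqrt m}\right).
\]
For large $n$ the error term is $O(1+\sqrt t)$, so $t$ stays bounded away from zero and infinity. Then $m\to\infty$, and the error term tends to zero. As $t-\ln t>1$ for $t\ne1$, we conclude that $t\to1$. This is (\ref{eq:optimum}).\qed

\subsection{Comparison with the original derivation}\label{sec:comparison}

\citet{AHZ19} take an asymptotic block codelength from the coding literature, expand its empirical entropies, and expand $G$ separately. Here the one expansion (\ref{eq:onestep}) serves for both $\hat G$ and $G$. Their two variance sums over the alphabet are replaced by the variance of the iid sum $S$. Their differentiation in $\alpha$ and inversion by the Lambert function $W$ are replaced by $t-\ln t\ge1$. The Lambert form still follows: as $W(\nu)\sim\ln\nu$, (\ref{eq:optimum}) is equivalent to $\alpha\sim W(\nu)/\nu$ with $\nu=2Vn/K^2$.

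For fixed $\alpha\in(0,1)$ the remainder in (\ref{eq:MSE}) is $O(n^{-5/2})$, so the formula resolves the terms of order $n^{-2}$ that appear in (\ref{eq:original}). Apart from units, the statements differ in three coefficients.
\begin{enumerate}
\item The quantity $f(K)$ is $V/\ln^22$ to leading order. The original expression omits the covariances between the feature frequencies, and a factor $1/P(x)$ in the variance of $\hat P_n(1|x)$. The bound $f(K)\le2$ remains true.
\item The cross term has coefficient $-K^2$ in place of $K$. The divergence $D_n$ enters (\ref{eq:split}) with a minus sign, and its mean is asymptotically $K/(2n)$.
\item In rewriting (\ref{eq:original}) in terms of $\alpha$, the original replaces $(K/2)^2$ by $K^2/2$, which doubles the optimum. In its notation, the coefficient of $(\ln n)/n$ should be $K^2/(f(K)\ln2\ln4)$.
\end{enumerate}
These changes cannot be avoided. For example, when $K=1$ the two expressions for $f(K)$ agree, and the printed optimum is asymptotically twice the true one.

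The condition $V>0$ is also necessary. It fails only when every $p_x=\frac12$. In that case (\ref{eq:MSE}) is $O(n^{-2})$ at $m=\lfloor n/2\rfloor$, whereas by (\ref{eq:bias}) $n$ times the bias diverges whenever $\alpha\to0$. The optimum $\alpha$ then stays away from zero.

\section{Conclusion}

This paper has derived the mean square error of DDL and its optimum split from the behavior of a single prediction. The excess codelength telescopes to $\frac K2\ln\frac nm$ plus the change in one quadratic statistic, and symmetry determines its covariance with the ideal codelength. The resulting tradeoff is visible in (\ref{eq:F}): leaving one more sample uncoded adds about $V/n^2$ to the variance and removes about $K^2\ln n/(2mn^2)$ from the squared bias. The two balance at $m\sim K^2\ln n/(2V)$.

\end{document}
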